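# A short proof of the Simoncini–Szyld conditions for non-stagnation of minimal residual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real square matrix with symmetric part $H$ and skew-symmetric part $S$. Simoncini and Szyld showed that, for nonsingular $H$, the symmetric part of $A^2$ is positive definite exactly when $\|SH^{-1}\|<1$, and that, for nonsingular $S$, it is negative definite exactly when $\|HS^{-1}\|<1$. Either condition makes GMRES reduce a nonzero residual within two iterations. We prove their theorem in full from a difference of squares and the definition of the matrix norm, without eigenvalues or singular values. Under the same conditions, we also bound the residual reduction in terms of the norm being tested and the condition number of $A$.

## 1. Introduction

A minimal residual method for a real linear system $Ax=b$, such as GMRES [9], produces residuals $r_m=b-Ax_m$ whose norms never increase, although they may remain constant for many iterations. Write

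$$H=\mathcal H(A)=\frac{A+A^T}{2},\qquad S=\mathcal S(A)=\frac{A-A^T}{2}.$$

Elman [4] proved that such stagnation cannot occur when $H$ is positive definite; see also [3].

Simoncini and Szyld [11] found conditions that allow $H$ to be indefinite and still guarantee progress every two iterations. Their main result, [11, Theorem 3.2], characterizes the definiteness of $\mathcal H(A^2)$ by the inequalities $\|SH^{-1}\|<1$ and $\|HS^{-1}\|<1$, when the respective inverse exists.

Their proof is already brief, but it relies on the spectral theorem. It expands $(H+S)^2$ and discards the skew-symmetric term $HS+SH$. It then diagonalizes $H^{-T}S^TSH^{-1}$, changes variables twice, and passes from eigenvalues to singular values and from these to the norm. In this note we show that one line of vector algebra and the first of those changes of variables are enough. The theorem is theirs and the tools are standard. Our contribution is the shorter argument.

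Section 2 fixes the notation and reviews related work. Section 3 contains the proof and its consequence for minimal residual methods. Section 4 gives two extensions and an example. Throughout, $(v,w)=v^Tw$, and $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces. Matrices and vectors are real unless stated otherwise.

## 2. Preliminary and related results

By definition, $\|K\|=\max_{\|y\|=1}\|Ky\|$. Since the maximum is attained,

$$\|K\|<1\quad\Longleftrightarrow\quad \|Ky\|<\|y\|\ \text{ for all } y\ne0. \tag{2.1}$$

Also, $x^T\mathcal H(M)x=x^TMx$ for any square $M$. Thus $\mathcal H(M)$ is positive (negative) definite exactly when $x^TMx$ is positive (negative) for all $x\neq0$.

The matrix $A^2$ enters the analysis as follows. The iterate $x_m$ minimizes the residual norm over $x_0+\mathcal K_m$, where $\mathcal K_m=\operatorname{span}\{r_0,Ar_0,\dots,A^{m-1}r_0\}$. Since $r_m\in\mathcal K_{m+1}$, the vector $x_m+\tau Ar_m$ lies in $x_0+\mathcal K_{m+2}$ for every real $\tau$, and its residual is $r_m-\tau A^2r_m$. If $A^2r_m\ne0$, minimizing over $\tau$ gives

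$$\|r_{m+2}\|^2\le\|r_m\|^2-\frac{(r_m^TA^2r_m)^2}{\|A^2r_m\|^2}. \tag{2.2}$$

This is Elman's argument with $A^2$ in place of $A$. Grcar [6] gave the corresponding bound for any polynomial $q$ with $q(0)=0$ and $\mathcal H(q(A))$ definite.

The conditions of [11] were generalized and applied to saddle point matrices by Simoncini [10]. Other approaches to matrices whose field of values contains the origin include a change of inner product, as in Embree [5], and spectral sets, as in Chen and Greif [1]. Nguyen, Cools and Le [8], motivated by [11], study operators whose square is a compact perturbation of a coercive operator. For a self-adjoint operator they move one factor of the square across the inner product [8, §3]. The proof below opens with the same familiar step.

The closest earlier argument is the one in [11], from which we keep the substitution $y=Hx$. Its use here amounts to the elementary, invertible case of Douglas's correspondence between majorization and factorization [2]. The proof in the 2007 report [11] is the simplest earlier one known to us. We have not been able to compare with the text of its journal version or with that of [10].

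## 3. The short proof

We state all three parts of the theorem.

**Theorem 3.1** (Simoncini and Szyld [11, Theorem 3.2]). *Let $A$ be a real square matrix with symmetric part $H$ and skew-symmetric part $S$.*

1. *Every real vector $x$ satisfies*
$$x^TA^2x=\|Hx\|^2-\|Sx\|^2. \tag{3.1}$$
2. *For nonsingular $H$, positive definiteness of $\mathcal H(A^2)$ is equivalent to*
$$\|SH^{-1}\|<1. \tag{3.2}$$
3. *For nonsingular $S$, negative definiteness of $\mathcal H(A^2)$ is equivalent to*
$$\|HS^{-1}\|<1. \tag{3.3}$$

*Proof.* Since $A^T=H-S$ and $A=H+S$,

$$x^TA^2x=(A^Tx,\,Ax)=(Hx-Sx,\;Hx+Sx)=\|Hx\|^2-\|Sx\|^2 .$$

Hence $\mathcal H(A^2)$ is positive definite if and only if $\|Sx\|<\|Hx\|$ for all $x\ne0$. For nonsingular $H$, with $y=Hx$, this reads $\|SH^{-1}y\|<\|y\|$ for all $y\neq0$, which is (3.2) by (2.1). Negative definiteness means $\|Hx\|<\|Sx\|$ for all $x\ne0$, and for nonsingular $S$ the substitution $y=Sx$ turns this into (3.3). ∎

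**Remark 3.2.** The inequality $\|Sx\|<\|Hx\|$ forces $Hx\neq0$, and the reverse inequality forces $Sx\neq0$. So in each case the nonsingularity assumption is itself a consequence of definiteness.

From now on, saying that (3.2) or (3.3) holds includes the existence of the inverse in it. The non-stagnation statement of [11] follows directly, with Grcar's constant.

**Corollary 3.3.** *Suppose that (3.2) or (3.3) holds. Let $\hat c=\min_{\|x\|=1}|x^TA^2x|$ and $\hat C=\|A^2\|$. Then, for every $x_0$ and every $m\ge0$,*

$$\|r_{m+2}\|\le\rho\,\|r_m\|,\qquad \rho=\left(1-\frac{\hat c^2}{\hat C^2}\right)^{1/2}<1. \tag{3.4}$$

*In particular, GMRES restarted every $k\geq 2$ iterations converges from any initial vector.*

*Proof.* By Theorem 3.1, $\mathcal H(A^2)$ is definite, so $\hat c>0$ and $A$ is nonsingular. The case $r_m=0$ is trivial. Otherwise, insert $|r_m^TA^2r_m|\ge\hat c\|r_m\|^2$ and $\|A^2r_m\|\le\hat C\|r_m\|$ in (2.2). In each restart cycle we then have $\|r_k\|\le\|r_2\|\le\rho\|r_0\|$. ∎

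As in [11, Theorem 3.6], conditions for $\mathcal H(A^4)$ are obtained by using Theorem 3.1 with $A^2$ in place of $A$.

## 4. Discussion and an additional example

Identity (3.1) has a geometric meaning. The vectors $2Hx$ and $2Sx$ are the diagonals of the parallelogram with sides $Ax$ and $A^Tx$. The angle between these sides is acute exactly when the first diagonal is the longer one. Thus (3.2) says that this angle is acute for every $x\ne0$, and (3.3) says that it is always obtuse.

Since nothing is diagonalized, the argument also applies to a bounded operator $A$ on a nonzero real or complex Hilbert space, with $H=(A+A^*)/2$ and $S=(A-A^*)/2$. Taking real parts in the displayed line of the proof gives $\operatorname{Re}(x,A^2x)=\|Hx\|^2-\|Sx\|^2$. If $H$ has a bounded inverse, the substitution $y=Hx$ yields

$$\inf_{x\ne0}\frac{\operatorname{Re}(x,A^2x)}{\|Hx\|^2}=1-\|SH^{-1}\|^2 .$$

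The norms $\|Hx\|$ and $\|x\|$ are equivalent. Hence (3.2) holds if and only if $\operatorname{Re}(x,A^2x)\ge c\|x\|^2$ for some $c>0$ and all $x$. If $S$ has a bounded inverse, the same statement holds for (3.3) and $-A^2$.

Returning to real matrices, the parallelogram also shows how the size of the norm in (3.2) or (3.3) controls the rate of convergence.

**Proposition 4.1.** *Suppose that (3.2) or (3.3) holds, and let $\theta<1$ be the norm appearing in that condition. Put $\gamma=(1-\theta^2)/(1+\theta^2)$ and $\kappa=\|A\|\,\|A^{-1}\|$. Then, for every $x_0$ and every $m\geq0$,*

$$\|r_{m+2}\|\le\left(1-\frac{\gamma^2}{\kappa^2}\right)^{1/2}\|r_m\|. \tag{4.1}$$

*Proof.* For any $x$, the smaller of $\|Hx\|$ and $\|Sx\|$ is at most $\theta$ times the larger. By (3.1) and the parallelogram law,

$$|x^TA^2x|\ \ge\ \gamma\left(\|Hx\|^2+\|Sx\|^2\right)=\frac\gamma2\left(\|Ax\|^2+\|A^Tx\|^2\right)\ \ge\ \gamma\,\|Ax\|\,\|A^Tx\| .$$

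Moreover, $\|Ax\|\ge\|A^2x\|/\|A\|$ and $\|A^Tx\|\ge\|x\|/\|A^{-1}\|$. Therefore $|x^TA^2x|\ge(\gamma/\kappa)\,\|A^2x\|\,\|x\|$. If $r_m\neq 0$, take $x=r_m$ and apply (2.2). The case $r_m=0$ is trivial. ∎

Using $A^{-1}$ to sharpen an estimate of Elman's type goes back to Starke [12]; see also [7]. We claim no improvement over those bounds applied to $A^2$. The point of (4.1) is that it needs only $\theta$ and $\kappa$, and the following example shows that little more can be deduced from these two numbers.

**Example 4.2.** Let $R$ be the $2\times2$ rotation through an angle $\varphi\in[0,\pi/4)$, let $e\in\mathbb R^2$ be a unit vector, and let $\kappa\ge1$. Take

$$A=\operatorname{diag}(R,\,-R,\,\kappa R,\,-\kappa R),\qquad r_0=[\kappa e;\ \kappa e;\ e;\ e].$$

Here $H$ is indefinite, $A$ has condition number $\kappa$, and $\theta=\|SH^{-1}\|=\tan\varphi$, so that $\gamma=\cos2\varphi$. The vector $Ar_0$ is orthogonal to both $r_0$ and $A^2r_0$, so (2.2) is an equality for $m=0$. From

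$$\|r_0\|^2=2(1+\kappa^2),\qquad r_0^TA^2r_0=4\kappa^2\gamma,\qquad\|A^2r_0\|^2=2\kappa^2(1+\kappa^2)$$

we obtain

$$1-\frac{\|r_2\|^2}{\|r_0\|^2}=\frac{4\kappa^2\gamma^2}{(1+\kappa^2)^2}<\frac{4\gamma^2}{\kappa^2}.$$

Thus (4.1) is attained when $\kappa=1$, and for every $\kappa$ the guaranteed decrease $\gamma^2/\kappa^2$ is within a factor of four of the true one. By comparison, (3.4) guarantees only $\hat c^2/\hat C^2=\gamma^2/\kappa^4$ for this matrix.

Neither bound is always the better one. For $A=\operatorname{diag}(1,\kappa R)$ with $\kappa>1$ and $\cos 2\varphi=\kappa^{-2}$, we have $\hat c/\hat C=\kappa^{-2}$, while $\gamma/\kappa=\kappa^{-3}$.
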